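# Tight Query Complexity of Independent Samples under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $\pi\propto e^{-V}$ on $\mathbb R^d$ has a $\beta$-smooth potential and satisfies a Poincaré inequality (PI) with constant $\alpha$, and let $\kappa=\beta/\alpha$. The proximal sampler of Guo et al. turns one warm start into one sample with $\kappa(\kappa d)^{o(1)}$ gradient queries. We determine the cost of the *next* sample, when it must be independent of those already available. Producing $m$ such samples requires $\widetilde\Omega(m\kappa d)$ value-and-gradient queries, even given a global minimizer and polynomially many exact samples from $\pi$. The bound holds once $\kappa$ and $d$ exceed a polylogarithmic threshold, and restarting the proximal sampler matches it up to an arbitrarily small power. Thus a warm start cannot be reused and its cost cannot be amortized. It also follows that a sampler given no bound on its initial divergence needs $\widetilde\Omega(\kappa d)$ queries even when it starts exactly at $\pi$.

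## 1 Introduction

The dimension dependence of sampling from a smooth density $\pi\propto e^{-V}$ has recently been reduced below every fixed power. OpenAI [Ope26] showed that $d^{o(1)}$ first-order queries suffice for well-conditioned strongly log-concave targets. Guo, Yuan, He, Liang, Tao and Chen [GYH+26] extended this to nonconvex potentials through the proximal sampler [LST21, CCSW22], assuming a log-Sobolev inequality (LSI) or a Poincaré inequality (PI).

The two assumptions lead to different initializations. Under LSI, one stationary point serves for any number of independent runs. Under PI, each run consumes a random warm start, and the algorithm must be told a bound on its Rényi divergence. The same paper shows that a stationary point cannot replace this input, while a global minimizer can, at a cost of about $\kappa d$ queries. A third source of information is available to anyone who has run the sampler once: a sample from $\pi$. This suggests the following question: *under PI, once samples from the target are available, how many queries does a further, independent sample cost?*

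One might expect the answer to be about $\kappa$. A sample locates the mass of $\pi$, and PI makes all correlations along the stationary Langevin diffusion decay at rate $\alpha$. Existing lower bounds are consistent with this expectation. They are $\Omega(\kappa)$ in the condition number [ZS26] and $\exp((\log d)^{1/2+o(1)})$ in the dimension [ZW26], and they concern only the marginal law of one output. We show that the answer is $\kappa d$.

**Contributions.**

- Given a global minimizer and $N$ exact samples, every algorithm needs $m\kappa d/\operatorname{polylog}(d\kappa m(N+1))$ queries to produce $m$ further independent samples (Thm. 3). The algorithm may be randomized and adaptive, with unrestricted computation.
- Given one exact sample, $C_\nu m\kappa d\,(d+\kappa+m+\varepsilon^{-1})^\nu$ gradient queries suffice for every fixed $\nu>0$ (Thm. 4). This is a short consequence of [GYH+26], and it shows that the lower bound is tight in $m$, $\kappa$ and $d$ simultaneously.
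- The *known* divergence bound in [GYH+26] cannot be replaced by a stopping rule. A sampler that is correct without this bound uses $\widetilde\Omega(\kappa d)$ queries even from a stationary start (Cor. 5).

**Technical overview.** The hard target stores a word $u$ of $n\approx d$ symbols, which is defined only modulo the dual of a low-density parity-check code. We call its coset the *sector*. Because the code has linear distance, resampling one symbol per unit time gives a constant spectral gap on sectors, as in [KN06]. An independent sector, however, takes order $n$ new symbols to describe.

The main difficulty is to stop an algorithm from changing many symbols in one query. We encode symbols by random labels, which also depend on auxiliary coordinates moving along a hidden expander. Travelling around a cycle of the expander adds a dual codeword to $u$. This gives fast mixing within a sector, but an algorithm cannot exploit it because it cannot find a cycle. To obtain a new symbol, it must erase a label and search a tree in which only about a $1/\kappa$ fraction of the leaves are valid. The potential exposes this tree only at the first erased position, so searches cannot run in parallel. Each new symbol therefore costs about $\kappa$ queries.

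## 2 Background and main results

**Assumption on the target distribution.** We call $V\in C^2(\mathbb R^d)$ *admissible* if $\nabla V$ is $\beta$-Lipschitz, $e^{-V}$ is integrable, and $\pi\propto e^{-V}$ satisfies
$$\operatorname{Var}_\pi f\le\alpha^{-1}\mathbb E_\pi\|\nabla f\|^2\tag{PI}$$
for all smooth $f$. Algorithms know $\alpha$ and $\beta$, and $\kappa=\beta/\alpha$. In the lower bounds, a query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly.

**Notations and definitions.** We write $\operatorname{TV}$ for total variation, $D_2(\mu\|\pi)=\log\int\mu^2/\pi$, and $[n]=\{1,\dots,n\}$. The smallest valid $\alpha^{-1}$ in (PI) for a measure $\mu$ is $C_P(\mu)$. The *overlap* of two laws is $1-\operatorname{TV}$. The letter $C$ denotes an absolute constant that may vary between occurrences.

### 2.1 Proximal sampling under PI

The upper bound uses the following results.

**Proposition 1** ([GYH+26, Thm. 4, Prop. 19, Lem. 16]). *Let $V$ be admissible.*

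1. *For every $\nu>0$ and $0<\varepsilon<1/4$, a draw from $\eta_0$ and a known bound $B\ge\max\{1,D_2(\eta_0\|\pi)\}$ yield a sample within TV distance $\varepsilon$ of $\pi$, using at most $C_\nu\kappa[B+\log(8/\varepsilon)](d+\kappa+B+\varepsilon^{-1})^\nu$ gradient queries.*
2. *If $V(x_0)-\min V\le A_0$, then $D_2(\mathcal N(x_0,(2\beta)^{-1}I)\|\pi)\le2A_0+\frac d2\log(2e\kappa)$.*
3. *Every 1-Lipschitz $f$ satisfies $\log\mathbb E_\pi e^{\sqrt\alpha(f-\mathbb E_\pi f)}\le1$.*

### 2.2 Independent samples

**Definition 2.** An *$(N,m)$-sampler* receives $X=(X_1,\dots,X_N)\sim\pi^{\otimes N}$, makes queries, and returns $Y=(Y_1,\dots,Y_m)$. Its *error* is $\operatorname{TV}(\operatorname{Law}(X,Y),\pi^{\otimes(N+m)})$.

### 2.3 Complexity bounds

**Theorem 3 (Lower bound).** *There is an absolute constant $C_*$ with the following property. Let $N\ge0$, $m\ge1$ and $L=\log(10\,d\kappa m(N+1))$, and suppose $\min\{d,\kappa\}\ge L^{C_*}$. There is a finite family of admissible potentials, all globally minimized at the origin, such that every $(N,m)$-sampler making at most*
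$$m\kappa d/L^{C_*}$$
*queries has error at least $9/10$ on some member of the family.*

**Theorem 4 (Upper bound).** *For every $\nu>0$, $m\ge1$ and $0<\varepsilon<1/4$, there is a $(1,m)$-sampler with error at most $\varepsilon$ on every admissible potential that makes at most*
$$C_\nu\,m\kappa d\,(d+\kappa+m+\varepsilon^{-1})^\nu$$
*gradient queries. The constant $C_\nu$ depends only on $\nu$.*

**Corollary 5 (Unknown warm-start bound).** *Assume the hypothesis of Thm. 3 with $N=m=1$. Consider an algorithm that receives one draw from $\eta_0$ and no other information about $\eta_0$, and decides for itself when to stop. Suppose that for every admissible $V$ and every $\eta_0$ with $D_2(\eta_0\|\pi)<\infty$, it stops almost surely with output within TV distance $1/10$ of $\pi$. Then, for some admissible $V$ and for $\eta_0=\pi$, it makes more than $\kappa d/L^{C_*}$ queries with probability at least $4/5$.*

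**Interpretation.** Under LSI, independent runs from a minimizer cost about $\kappa$ queries each [GYH+26, Thm. 3]. Weakening LSI to PI thus costs a factor of $d$ on every sample. The lower bound already applies when $\kappa$ is polylogarithmic in $d$ and $N,m$ are polynomial in $d$.

## 3 Construction of the hard targets

Set $b=\lceil C_0L\rceil$, $M=2^b$ and $k=10^8b$. Let $n$ be the largest multiple of 6 with $3nk/2\le d$, and let $g$ be the largest integer with $k^{C_1}2^g\le\kappa$. Put
$$D=b+g,\qquad\tau=\frac1{nk^{C_2}},\qquad Q=\lfloor10^{-5}\,2^gmn\rfloor.$$
The absolute constants $C_0,C_1,C_2$ are fixed in App. F. They make $b$ as large as needed and ensure
$$1\le g\le b,\qquad n\ge k,\qquad\max\{Nn+1,\;mn,\;Q\}\le M^{1/100}.\tag{1}$$
From now on, **$a\lesssim a'$ means $a\le k^Ca'$**, and $a\approx a'$ means $a\lesssim a'\lesssim a$. The *correlation* of $x,x'\in\mathbb R^k$ is $\langle x,x'\rangle/k$.

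### 3.1 The code, the graph and the labels

By [Gal63, Ch. 2], there is an absolute $\delta_0>0$ such that, for every large $n$ divisible by 6, some binary $(n/2)\times n$ matrix has three ones per column, six per row, and no nonzero kernel vector of weight below $\delta_0n$. Fix such a matrix. Its rows are *checks* $c$ and its columns are *blocks* $j$. Write $\partial j$ for the three checks of $j$ and $\partial c$ for the six blocks of $c$.

Inside $\mathbb F_2^D$, let $A=\mathbb F_2^b\times\{0\}$ and $A'=\{0\}\times\mathbb F_2^g$. Write $[a]_i$ for the first $i$ bits of $a$. A *sector* is a coset in $A^n$ of
$$\mathcal H=\Big\{\big(\textstyle\sum_{c\in\partial j}a_c\big)_{j\in[n]}:a\in A^{n/2}\Big\}.$$
There are at least $M^{n/2}$ sectors.

An *instance* consists of the following random objects:

- a 3-regular multigraph $\Gamma$ on $[M]$, obtained by pairing $3M$ half-edges uniformly;
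- independent uniform *shifts* $s_e\in A$ on its edges;
- independent uniform *entries* $T_j(\mathbf v,a)\in\{\pm1\}^k$, for $j\in[n]$, $\mathbf v\in[M]^3$ and binary strings $a$ of length $1,\dots,D$.

There are at most $M^6$ entries. The *cover* $\widetilde\Gamma$ has vertex set $[M]\times A$ and joins $(v,a)$ to $(w,a+s_{vw})$ for every edge $vw$. An instance is *good* if:

- $\Gamma$ is simple;
- the Laplacian of $\widetilde\Gamma$ has spectral gap at least $c_0$;
- any two entries have correlation at most $10^{-3}$ in absolute value.

**Lemma 6.** *For a suitable absolute $c_0>0$, an instance is good with probability at least $1/10$.*

The proof is in App. B. We now associate a potential with each good instance.

### 3.2 Tubes and lifts

On $\mathbb R^k$, define a bump and a background function by
$$\phi(x)=\big(1-(k\|x\|-k+1)_+^3\big)_+^{k^2},\qquad\gamma(x)=\exp\big(k-\sqrt{1+k^2\|x\|^2}\big).$$
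Both are $C^2$ and log-concave. The bump equals 1 for $\|x\|\le1-1/k$ and is positive exactly when $\|x\|<1$.

Independently of the instance, fix $p_1,\dots,p_M\in\{\pm1\}^k$ with pairwise correlations at most $10^{-3}$ in absolute value. Random points have this property by Hoeffding's inequality. Divide each segment $[p_v,p_w]$, $vw\in\Gamma$, into $k^2$ equal parts, and let $Z$ be the set of division points and endpoints. Let $Z_0=\{ik^{-2}p_1:0\le i<k^2\}$. Define
$$\chi(t)=\sum_{z\in Z}\phi(t-z),\qquad\rho(t)=\gamma(t)+\sum_{z\in Z\cup Z_0}\phi\big((1-1/k)(t-z)\big).$$

Let $\Omega$ be the open 2-neighborhood of the edge segments, and put $\operatorname{act}(t)=\{v:\langle t,p_v\rangle>k/10\}$. Suppose $t$ is within distance 2 of a convex combination of $p_v$ and $p_w$. Its correlation with each $p_{v'}$ is then within $0.01$ of the coefficient of $p_{v'}$, so $\emptyset\ne\operatorname{act}(t)\subseteq\{v,w\}$. In particular, at most three edge segments come within distance 2 of any point. It follows that
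$$\chi\lesssim1,\qquad\rho\ge1\text{ on }\{\chi>0\},\qquad\rho\lesssim1\text{ outside the unit ball}.\tag{2}$$
The unit ball is disjoint from $\Omega$.

A *lift* of $t\in\Omega$ is a map $\sigma:\operatorname{act}(t)\to A$ such that $\sigma(v)+\sigma(w)=s_{vw}$ whenever $\operatorname{act}(t)=\{v,w\}$ with $v\ne w$. There are $M$ lifts, and they differ by constants in $A$. A lift extends uniquely to nearby points by keeping its values fixed. The pairs $\tilde t=(t,\sigma)$ therefore form a covering space $\widetilde\Omega$ of $\Omega$, which we give the local Euclidean metric and volume. The lifts of the unit balls centered on $Z$ are indexed by the vertices of the subdivided graph $\widetilde\Gamma$.

### 3.3 The potential

The variables are $t_c\in\mathbb R^k$ for each check and $x_j\in\mathbb R^k$ for each block. Fix a smooth $\lambda:\mathbb R\to[0,1]$ that vanishes below $0.2$ and equals 1 above $0.4$. For $u\in\mathbb F_2^D$ and $1\le i\le D$, define the *label*
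$$\ell_j^i(\tilde t,u)=\sum_{\mathbf v\in\prod_{c\in\partial j}\operatorname{act}(t_c)}\ \prod_{c\in\partial j}\lambda\Big(\frac{\langle t_c,p_{v_c}\rangle}k\Big)\;T_j\Big(\mathbf v,\Big[u+\sum_{c\in\partial j}\sigma_c(v_c)\Big]_i\Big).\tag{3}$$
Set $\ell_j^0=0$, and interpolate linearly to define $\ell_j^\theta$ for $\theta\in\Theta:=k^{-2}\mathbb Z\cap[0,D]$. As $u$ varies, these paths trace a binary tree.

The sum in (3) has at most eight terms, and at least one has coefficient 1. Labels are smooth in $\tilde t$, have norm at most $8\sqrt k$, and have first and second derivatives $\lesssim1$. Consecutive values of $\theta$ give labels at distance at most $1/k$. Since the instance is good,
$$\|x-\ell_j^\theta\|<1\quad\Longrightarrow\quad\Big|\frac{\langle x,T\rangle}k-(\text{coefficient of }T\text{ in }\ell_j^\theta)\Big|\le0.01\ \text{ for every entry }T.\tag{4}$$

Let $\chi_j=\prod_{c\in\partial j}\chi(t_c)$. With uniform averages over $u$, define
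$$W_j=\chi_j\,\mathbb E_{u\in A}\,\phi\big(x_j-\ell_j^D(\tilde t,u)\big),\qquad U_j=\tau\chi_j\sum_{\theta\in\Theta}\mathbb E_{u\in\mathbb F_2^D}\,\phi\big(x_j-\ell_j^\theta(\tilde t,u)\big),$$
and $F_j=W_j+\tau\gamma(x_j)$. The averages do not depend on the lifts. Hence $W_j$ and $U_j$, extended by zero where $\chi_j=0$, are $C^2$ functions of $(t,x)$. We call the bumps in $W_j$ *wells*. They occupy a $2^{-g}$ fraction of the leaves of the tree. The potential is given by
$$e^{-V(t,x)}=\prod_c\rho(t_c)\Big[\prod_{j=1}^nF_j+\sum_{j=1}^n\Big(\prod_{i<j}W_i\Big)U_j\Big(\prod_{i>j}F_i\Big)\Big].\tag{5}$$

**Proposition 7 (Smoothness and minimizer).** *For every good instance, $\|\nabla^2V\|\lesssim1$. One point is a global minimizer of $V$ for all good instances.*

The proof is in App. B.

## 4 The Poincaré inequality

Expanding each $F_j$ in (5) writes $\pi$ as a mixture, whose terms are indexed by two kinds of *patterns* $\omega$:

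- In the pattern $(S,*)$, with $S\subseteq[n]$, the blocks in $S$ are *blank* and the others are in wells.
- The pattern $(S,\theta)$, with $S\ne\emptyset$ and $\theta\in\Theta$, is the same, except that block $\min S$ is *in transit* instead of blank.

Let $r_c(\omega)\in\{0,\dots,6\}$ count the nonblank blocks in $\partial c$. Let $\nu_0\propto\rho$ on $\mathbb R^k$, and let $\nu_r\propto\rho\chi^r$ on $\widetilde\Omega$ for $r\ge1$.

For $u\in A^n$ and $y\in A'$, define a law $\pi_{\omega,u,y}$ on $(t,x)$ as follows. Draw the check variables independently from $\nu_{r_c(\omega)}$, and set
$$x_j=\xi_j+\begin{cases}\ell_j^D(\tilde t,u_j)&\text{if $j$ is in a well},\\ \ell_j^\theta(\tilde t,u_j+y)&\text{if $j$ is in transit},\\ 0&\text{if $j$ is blank}.\end{cases}\tag{6}$$
The noises $\xi_j$ are independent, with density proportional to $\gamma$ for blank blocks and to $\phi$ otherwise. Writing $\mu_r=\int_{\mathbb R^k}\rho\chi^r$, we have
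$$\pi=\sum_\omega w(\omega)\,\mathbb E_{u,y}\,\pi_{\omega,u,y},\qquad w(\omega)\propto\tau^{|S|}\Big(\frac{\int\gamma}{\int\phi}\Big)^{\#\text{blank}}\prod_c\mu_{r_c(\omega)}.\tag{7}$$

**Proposition 8 (Poincaré constant).** *For every good instance, $C_P(\pi)\lesssim2^g$ and $w(\emptyset,*)\ge1-1/k$.*

Each component in (7) has Poincaré constant $\lesssim1$ because the cover is an expander. Moving the first blank block into a well costs a factor $2^g$. The code then controls the variance across sectors without losing a factor of $n$. App. C gives the proof.

## 5 The lower bound

Call $(t,x)$ *readable* if $W_j(t,x)>0$ for every $j$. Given lifts of the $t_c$, (4) shows that each $x_j$ then lies in the well of a unique $u_j\in A$. Changing the lifts changes $u$ by an element of $\mathcal H$. Thus every readable point has a sector. Under the pattern $(\emptyset,*)$, a sample is almost surely readable and its sector is uniform.

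The next proposition says that $Q$ queries yield few new symbols. It is proved in App. D.

**Proposition 9 (Few new symbols).** *Fix an $(N,m)$-sampler making at most $Q$ queries, and draw an instance conditioned on being good. One can generate $X\sim\pi^{\otimes N}$ together with a set $\Sigma_0\subseteq A$ of size at most $Nn$, independently of the sampler's randomness, so that the following event has probability at least $0.99$:*

*(E) There is $\Sigma_1\subseteq A$ with $|\Sigma_1|\le mn/16$ such that the sector of every readable $Y_l$ meets $(\Sigma_0\cup\Sigma_1)^n$.*

*Proof of Thm. 3.* Replace the output $Y$ by $m$ fresh independent draws from $\pi$. By Prop. 8 and Markov's inequality, with probability at least $1-2/k$, at least $m'=\lceil m/2\rceil$ of them have pattern $(\emptyset,*)$. Given the instance, $\Sigma_0$ and the patterns, the sectors of these draws are independent and uniform. A union bound over $\Sigma_1$, together with (1), shows that (E) now has probability at most
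$$\frac2k+M^{mn/16}\big[(Nn+mn)^nM^{-n/2}\big]^{m'}\le\frac2k+M^{m'n(\frac18+\frac18-\frac12)}\le0.01.$$

The two experiments are therefore at TV distance at least $0.98$. In both, $Y$ is conditionally independent of $\Sigma_0$ given the instance and $X$. Their TV distance thus equals the sampler's error averaged over good instances, so some good instance has error at least $0.98$. App. F adjusts the dimension, scale and minimizer, and checks that $Q\ge m\kappa d/L^{C_*}$. ∎

## 6 Conclusions and Discussions

Under PI and smoothness, an independent sample costs $\kappa d$ queries up to subpolynomial factors. In the worst case, neither earlier samples nor earlier queries improve on restarting the proximal sampler. A sampler also cannot detect quickly that its start was already warm.

Our lower bound needs $\kappa$ to be at least polylogarithmic in $d$, and we do not settle the case of constant $\kappa$. The hard targets are not log-concave. The proof also does not cover arbitrary advice about $V$, since advice could describe cycles of the hidden graph. It would be interesting to know whether polynomially many bits of advice can always make independent samples cheap.

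**AI usage.** This paper was written by an AI system.

## A Related Work

The closest lower bounds are [ZS26] and [ZW26]. The first proves an $\Omega(\kappa)$ bound under LSI, and a superpolylogarithmic dimension bound under strong log-concavity. The second identifies the complexity $\exp((\log d)^{1/2+o(1)})$ at fixed conditioning, including under PI with many warm draws. Neither requires independence from the input, so an exact sample would solve their problems at no cost.

Independence along Langevin-type chains is studied in [LMW24], which proves exponential decay of mutual information for strongly log-concave targets. Sample amplification [AGSV20] is a different task, with no oracle and no requirement of independence from the input. The hardness of convergence diagnostics in [BBM11] is computational and concerns chains given by circuits. Cor. 5 is unconditional and holds with a known spectral gap.

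Several ingredients of our proof come from elsewhere. The Poincaré inequality on a quotient by a dual code is due to Khot and Naor [KN06]. Random labels with a lazy simulator follow the generic group model [Sho97]. The difficulty of finding cycles in a random regular graph is used in [GR02]. Gating a block by its predecessors resembles the zero-chains of [CDHS20], the gates of [ZS26] and the East model [AD02]. Gluing Poincaré inequalities through overlaps is standard [MR02].

## B Auxiliary estimates

### B.1 Proof of Lem. 6

The graph is simple with probability tending to $e^{-2}$ [Bol80]. Conditioned on simplicity, its edge expansion is bounded below with probability tending to 1 [Bol88], and so is its spectral gap by Cheeger's inequality. By Hoeffding's inequality, the condition on entries fails with probability at most $2M^{12}e^{-50b}$.

A Fourier transform over $A$ splits the Laplacian form of $\widetilde\Gamma$ into the forms
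$$\mathcal Q(f)=\sum_{vw\in\Gamma}(f_v-\epsilon_{vw}f_w)^2,$$
one for each character of $A$, where $\epsilon_e$ is the value of the character at $s_e$. The trivial character gives the form of $\Gamma$. For any other character the signs $\epsilon_e$ are independent and uniform.

For fixed $z\in\{\pm1\}^M$, the probability that fewer than $1/20$ of the $3M/2$ edges have $z_vz_w\ne\epsilon_{vw}$ is at most $2^{-1.07M}$, by the entropy bound on binomial tails. A union bound excludes this for all $z$ and all nontrivial characters.

Let $\bar f$ be the mean of $|f|$ and put $R=\sum_v(|f_v|-\bar f)^2$. The gap of $\Gamma$ gives
$$R\le C\sum_{vw}(|f_v|-|f_w|)^2\le C\mathcal Q(f).$$
Take $z$ to be the sign vector of $f$. Each edge with $z_vz_w\ne\epsilon_{vw}$ contributes at least $f_v^2\ge\bar f^2/2-(|f_v|-\bar f)^2$ to $\mathcal Q(f)$. Hence $\mathcal Q(f)\ge\frac3{80}M\bar f^2-3R$, and $\sum_vf_v^2=M\bar f^2+R\le C\mathcal Q(f)$. Since $e^{-2}>1/10$, the lemma follows. ∎

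### B.2 Proof of Prop. 7

Write $|f|_2=\|\nabla f\|+\|\nabla^2f\|$, evaluated pointwise. For nonnegative $f,f'$ we have $|ff'|_2\le2(f+|f|_2)(f'+|f'|_2)$.

*Local factors.* On the unit ball, $\phi=\psi^{k^2}$ with $|\psi|_2\lesssim1$, so $|\phi|_2\lesssim\psi^{k^2-2}$. Considering separately $\psi\ge e^{-2}$ and $\psi<e^{-2}$ gives $|\phi|_2\lesssim\phi+e^{-k^2}$. By the chain and product rules, each $f\in\{W_j,\,U_j,\,\rho-\gamma\}$ satisfies
$$0\le f\lesssim1,\qquad|f|_2\lesssim f+e^{-k^2}.$$
These functions are supported where $\|x_j\|<9\sqrt k$, or $\|t\|<9\sqrt k$ for the last one. On that ball, $\tau\gamma\ge e^{-9k^{3/2}}$. Since also $|\gamma|_2\lesssim\gamma$, we obtain $|F_j|_2\lesssim F_j$ and $|\rho|_2\lesssim\rho$ everywhere.

Each variable occurs in at most seven of the factors $\rho(t_c)$ and $F_j$. Therefore $\sum_c\log\rho(t_c)+\sum_j\log F_j$ has Hessian norm $\lesssim1$.

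*The global factor.* The remaining factor in (5) is
$$J=1+\sum_jP_jR_j,\qquad P_j=\prod_{i<j}q_i,\qquad q_i=\frac{W_i}{F_i},\qquad R_j=\frac{U_j}{F_j}.$$
Put $\zeta=e^{-k^2/2}$. The preceding estimates give
$$|q_i|_2\lesssim q_i+\zeta,\qquad|R_j|_2\lesssim R_j+\zeta,\qquad R_j\le e^{10k^{3/2}}.$$
Since $1-q_i=\tau\gamma/F_i$, they also give $|q_i|_2\lesssim1-q_i$. One of $1-q_i$ and $q_i+\zeta$ is at least $1/2$, so $|q_i|_2\lesssim(1-q_i)(q_i+\zeta)$.

Let $s=\sum_{i<j}(1-q_i)$ and $\widehat P=\prod_{i<j}(q_i+\zeta)$. The product rule yields
$$|P_j|_2\lesssim(s+s^2)\widehat P,\qquad\widehat P\le\min\{P_j+2n\zeta,\;2e^{-s}\}.$$
Use the first bound on $\widehat P$ when $s\le k^2$ and the second otherwise. In both cases $|P_j|_2\lesssim P_j+n\zeta$. Consequently
$$|J|_2\lesssim\sum_j(P_j+n\zeta)(R_j+\zeta)\le J,$$
and $\|\nabla^2V\|\lesssim1$.

*The minimizer.* We have $\rho(0)\ge e^{k-1}$. By (2), $\rho$ is maximized inside the unit ball, where it does not depend on the instance. Fix a maximizer $t^*$.

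From (5), $e^{-V}\le\prod_c\rho(t_c)\prod_j(F_j+U_j)$. The factor $F_j+U_j$ is at most $2\tau\gamma(0)$, and it is at most $\tau\gamma(0)$ unless all checks of $j$ have $t_c\in\Omega$. A check with $t_c\in\Omega$ meets six blocks and satisfies $\rho(t_c)\le2^{-6}\rho(t^*)$. Hence
$$e^{-V}\le\rho(t^*)^{n/2}(\tau\gamma(0))^n,$$
with equality when every $t_c=t^*$ and every $x_j=0$. ∎

## C Proofs for the PI analysis

We use the following standard facts.

- Poincaré constants tensorize, and a map with differential of norm at most $K$ increases them by at most a factor $K^2$ [BGL14].
- Multiplying a density by a function with values in $[1/K,K]$ increases the constant by at most a factor $K^2$ [BGL14].
- A log-concave law satisfies $C_P\le C\,\mathbb E\|X\|^2$, by [KLS95] and Cheeger's inequality.

If $\mu$ and $\mu'$ have overlap at least $\delta$, then
$$(\mathbb E_\mu f-\mathbb E_{\mu'}f)^2\le\frac2\delta\big(\operatorname{Var}_\mu f+\operatorname{Var}_{\mu'}f\big).\tag{8}$$
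Indeed, the left side is at most $2(f-\mathbb E_\mu f)^2+2(f-\mathbb E_{\mu'}f)^2$ pointwise, and we integrate against $\min\{\mu,\mu'\}$.

Let $v_k$ be the volume of the unit ball. For $r\ge1$,
$$v_k/4\le\int\phi^r\le v_k,\qquad v_k/e\le\int\gamma\le e^kk!\,k^{-k}v_k\le e\sqrt k\,v_k.$$
The laws proportional to $\phi^r$ and $\gamma$ have bounded second moments, so their Poincaré constants are at most $C$. Two translates of $\phi^r$ at distance at most $1/k$ both equal 1 on a ball of radius $1-2/k$. After normalization, their overlap is therefore at least $1/10$.

**Lemma 10.** *For $0\le r\le6$, we have $\mu_r\approx Mv_k$ and $C_P(\nu_r)\lesssim1$.*

*Proof.* For $r\ge1$, (2) gives $\rho\chi^r\approx\sum_{z\in Z}\phi(\cdot-z)^r$, which proves the mass estimate. It also shows that $\nu_r$ is comparable, within a factor $k^C$, to the uniform mixture of the lifted bumps.

These bumps are indexed by the subdivision of $\widetilde\Gamma$. By Cauchy–Schwarz along each subdivided edge, that graph has spectral gap at least $1/(Ck^4)$. Decompose the variance of $f$ under the mixture into the average variance within bumps and the variance of the bump means. The spectral gap and (8) bound the second term by $Ck^4$ times the first. The first is at most $C\,\mathbb E\|\nabla f\|^2$.

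For $r=0$, apply the same argument to the summands of $\rho$, whose masses are all $\approx v_k$. They are indexed by the subdivision of $\Gamma$ with one pendant path, consisting of $Z_0$ followed by $\gamma$. Cauchy–Schwarz along this path again gives a gap $\gtrsim1$. The last overlap is $\gtrsim1$ because $\gamma\ge e^{-3}$ on the support of the bump centered at 0. ∎

**Lemma 11** (after [KN06]). *If $G:A^n\to\mathbb R$ is invariant under $\mathcal H$, then*
$$\operatorname{Var}G\le\frac1{\delta_0n}\sum_j\mathbb E\operatorname{Var}_{u_j}G.$$

*Proof.* Identify a character of $A^n$ with a binary $n\times b$ matrix $\Xi$. If $\widehat G(\Xi)\ne0$, invariance forces every column of $\Xi$ into the kernel of the parity-check matrix. Thus a nonzero such $\Xi$ has at least $\delta_0n$ nonzero rows. The sum on the right equals $\sum_\Xi\widehat G(\Xi)^2\,\#\{\text{nonzero rows of }\Xi\}$. ∎

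*Proof of Prop. 8.* Write $w_S=w(S,*)$. By (7) and Lem. 10, there is $K\le k^C$, independent of $\tau$, such that
$$\frac{w(S,\theta)}{w_S}\in[K^{-1},K],\qquad\frac{w_{S\cup\{j\}}}{\tau w_S}\in[K^{-1},K]\quad(j\notin S).\tag{9}$$
The patterns with $S\ne\emptyset$ have total weight at most $(1+K|\Theta|)\big((1+K\tau)^n-1\big)$. We choose $C_2$ so that this is at most $1/k$. This proves the second claim, and also gives $(1+K\tau)^n\le2$ and $w_{\{j\}}\gtrsim1/n$.

By truncation, it suffices to prove (PI) for bounded smooth $f$. Let $\mathcal E=\mathbb E_\pi\|\nabla f\|^2$. Let $G_\omega(u,y)$ be the mean of $f$ under $\pi_{\omega,u,y}$, and abbreviate $G_{(S,*)}$, which does not depend on $y$, to $G_S$.

*Within a component.* By (6), $\pi_{\omega,u,y}$ is the image of a product of measures with Poincaré constants $\lesssim1$. The differential of the map has norm $\lesssim1$, since each block meets three checks and each check meets six blocks. Hence
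$$\sum_\omega w(\omega)\,\mathbb E_{u,y}\operatorname{Var}_{\pi_{\omega,u,y}}f\lesssim\mathcal E.\tag{10}$$

*Along the tree.* Fix $S\ne\emptyset$, $u$ and $y$, and let $j=\min S$. Consecutive components in the sequence
$$(S,*),\ (S,0),\ (S,k^{-2}),\ \dots,\ (S,D)$$
have overlap $\gtrsim1$. For the first pair, $\ell_j^0=0$, so the density of the second component relative to the first is $\approx\chi_j\phi(x_j)/\gamma(x_j)\lesssim1$. For every later pair, only the conditional law of $x_j$ changes, by a translation of length at most $1/k$. Since $|\Theta|\lesssim1$, combining (8), (9) and (10) gives
$$\sum_{S\ne\emptyset}w_S\sum_{\theta\in\Theta}\mathbb E_{u,y}\big(G_{(S,\theta)}-G_S\big)^2\lesssim\mathcal E.\tag{11}$$

Let $S^-=S\setminus\{\min S\}$. When $y=0$, the components with patterns $(S,D)$ and $(S^-,*)$ coincide. This value of $y$ has probability $2^{-g}$, so
$$\sum_{S\ne\emptyset}w_S\,\mathbb E_u(G_S-G_{S^-})^2\lesssim2^g\mathcal E.\tag{12}$$

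*Removing all blanks.* The map $S\mapsto S^-$ makes the subsets of $[n]$ a tree rooted at $\emptyset$. The subtree at $S\ne\emptyset$ consists of the sets $S\cup S'$ with $S'\subseteq[\min S-1]$, and has weight at most $(1+K\tau)^nw_S\le2w_S$.

Put $\Delta_S=G_S-G_\emptyset$. Summing $\Delta_S^2-\Delta_{S^-}^2\le2|\Delta_S|\,|G_S-G_{S^-}|$ along paths to the root gives
$$\sum_Sw_S\Delta_S^2\le4\sum_{S\ne\emptyset}w_S|\Delta_S|\,|G_S-G_{S^-}|.$$
By Cauchy–Schwarz and (12),
$$\sum_Sw_S\,\mathbb E_u(G_S-G_\emptyset)^2\lesssim2^g\mathcal E.\tag{13}$$

*Across sectors.* Adding a constant $a_c$ to the lift at each check preserves $\nu_6$. By (3), it has the same effect as adding $\sum_{c\in\partial j}a_c$ to each $u_j$. Thus $G_\emptyset$ is invariant under $\mathcal H$. Moreover, $G_{\{j\}}$ does not depend on $u_j$. Lem. 11, the bound $w_{\{j\}}\gtrsim1/n$ and (12) give
$$\operatorname{Var}_uG_\emptyset\le\frac1{\delta_0n}\sum_j\mathbb E_u(G_\emptyset-G_{\{j\}})^2\lesssim2^g\mathcal E.\tag{14}$$

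Finally, write
$$f-\mathbb E_uG_\emptyset=(f-G_\omega)+(G_\omega-G_S)+(G_S-G_\emptyset)+(G_\emptyset-\mathbb E_uG_\emptyset).$$
In view of (9), the mean squares of these terms under (7) are controlled by (10), (11), (13) and (14), respectively. Hence $\operatorname{Var}_\pi f\lesssim2^g\mathcal E$. ∎

## D Proof of Prop. 9

We first fix the patterns $\boldsymbol\omega$ of the $N$ input samples and draw the instance *without* conditioning. A simulator generates the samples and answers queries while revealing the instance gradually. It stops at the first of four failure events, (F1)–(F4). In App. D.4 we return to random patterns and good instances.

### D.1 Revealing the instance

*The graph.* To *open* a vertex is to reveal its three edges and their shifts. A vertex is *seen* once it has been opened or found as a neighbor.

**(F1)** A newly revealed edge leads to a vertex that is already seen.

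Until (F1) occurs, we can maintain a function $h$ from seen vertices to $A$ with $h(v)+h(w)=s_{vw}$ on every revealed edge. Set $h=0$ at a vertex that is opened before being seen, and propagate along new edges. No value of $h$ is ever revised.

To *inspect* $t\in\mathbb R^k$, check whether it is within distance 2 of some segment $[p_v,p_w]$, which requires no knowledge of $\Gamma$. If so, open the at most two vertices of $\operatorname{act}(t)$. This reveals every edge whose segment is within distance 2 of $t$, and so determines $\rho$ and $\chi$ near $t$. If $t\in\Omega$, then $h$ restricts to a lift of $t$, which we call *canonical*.

*The entries.* Draw an independent uniformly random function $y^*:A\to A'$, and set
$$\Psi(u+y)=u+y+y^*(u),\qquad u\in A,\ y\in A'.$$
This is an involution of $\mathbb F_2^D$. Since $[\Psi(a)]_i$ depends only on $[a]_i$, it also permutes the strings of each length $i$.

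For a triple $\mathbf v$ of seen vertices and a string $a$ of length $i$, we give the *name* $a$ to the entry
$$T_j\big(\mathbf v,\ \Psi(a)+[h(v_1)+h(v_2)+h(v_3)]_i\big).$$
With canonical lifts, the label $\ell_j^\theta(\tilde t,\Psi(a))$ and its derivatives use only entries named $[a]_{\lfloor\theta\rfloor}$ and $[a]_{\lceil\theta\rceil}$. We call the corresponding bump $(\theta,a)$. The bump $(D,a)$ is a well exactly when $\Psi(a)\in A$.

The simulator keeps a list $\Lambda\subseteq\mathbb F_2^D$, initially empty. It reads an entry only if its name is a prefix of a string in $\Lambda$. Whenever a new string $a$ joins $\Lambda$, it *tests* whether $\Psi(a)\in A$.

### D.2 Generating the samples and answering queries

*Samples.* A uniform point of $Z$ can be drawn by opening a uniform vertex and choosing, with fixed probabilities, that vertex or a division point on one of its edges. This allows us to sample the densities proportional to $\rho$ and to $\chi$, which are mixtures with known weights.

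For $r\ge1$, we sample $\rho\chi^r$ by rejection. Propose $t$ from $\chi$, inspect it, and accept with probability $\rho(t)\chi(t)^{r-1}/k^C$. On good instances, this is a valid rule by (2), and each trial succeeds with probability $\gtrsim1$ by Lem. 10.

**(F2)** Some rejection loop needs more than $M^{1/8}$ trials.

After drawing the $t_c$ of a sample, draw uniform $u\in A^n$ and $y\in A'$, and apply (6) with canonical lifts. Because $u$ is uniform, the choice of lifts does not affect the law of the sample. To evaluate (6), the simulator looks up each $y^*(u_j)$, adds $\Psi(u_j)$ and $\Psi(u_j+y)$ to $\Lambda$, and reads the required entries. Let $\Sigma_0$ be the set of all $u_j$ drawn for the $N$ samples.

*Queries.* For each query or output point $(t,x)$, the simulator inspects every $t_c$. The third failure event is a successful guess.

**(F3)** When a query or output point is submitted, one of its blocks $x_j$ has norm at most $9\sqrt k$ and correlation at least $0.4$ with an unread entry.

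**Lemma 12.** *On a good instance, until a failure occurs, the simulator can answer each query exactly while adding at most six strings to $\Lambda$.*

*Proof.* A nonnegative $C^1$ function has zero gradient wherever it vanishes. It is therefore enough to evaluate the bumps that are *hit*, meaning positive at the query, in blocks with $\chi_j>0$.

Suppose $(\theta,a)$ is hit, and let $i$ be an integer nearest to $\theta$. If $i\ge1$, some entry named $[a]_i$ has coefficient at least $1/2$ in the label. By (4), its correlation with $x_j$ exceeds $0.4$. Since (F3) has not occurred, this entry has already been read.

In particular, every well that is hit has its name in $\Lambda$. The simulator can thus compute every $W_j$ and its gradient from $\Lambda$ and the test results. Let $j^*$ be the first block with $W_{j^*}=0$, or $\infty$ if there is none. The terms with $j>j^*$ in the sum in (5) vanish together with their gradients. It remains to evaluate $U_j$ for $j\le j^*$.

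If $j<j^*$, then $x_j$ lies in a well $(D,a)$ with $a\in\Lambda$, and has correlation at least $0.99$ with an entry named $a$. By (4), every hit bump uses this entry, and so has the form $(\theta,a)$. No new string is needed.

For $j=j^*$, collect the names of the previously read entries that have correlation at least $0.4$ with $x_j$. If any bump is hit, (4) shows that there are at most two such names. So if there are more than two, $U_j=0$.

Otherwise, take each collected name of length below $D$, and also the empty string. For each, add its two one-bit extensions to $\Lambda$, padded with zeros. This adds at most six strings. For a hit bump $(\theta,a)$, the string $[a]_i$ is empty or was collected, and $[a]_{\lceil\theta\rceil}$ is either $[a]_i$ or a one-bit extension of it. The simulator may therefore read every entry used by a hit bump.

Finally, the average defining $U_j$ is unchanged by the substitution $u=\Psi(a)$, and each prefix of length $\lceil\theta\rceil$ has weight $2^{-\lceil\theta\rceil}$. No further information about $y^*$ is needed. ∎

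Let $\Sigma_1=(\Psi(\Lambda)\cap A)\setminus\Sigma_0$.

**(F4)** $|\Sigma_1|>mn/16$.

On a good instance without failure, the first part of the preceding proof also applies to the outputs. Every well containing a block of a readable output has its name in $\Lambda$. With canonical lifts, its symbol therefore lies in $\Sigma_0\cup\Sigma_1$. Hence (E) holds.

### D.3 Failure probabilities

*(F1).* By (1), the number of opened vertices is at most $3n(NM^{1/8}+Q+m)\le M^{1/5}$. Each newly revealed partner is uniform among the unpaired half-edges. A union bound gives probability at most $CM^{-3/5}$.

*(F2).* On a good instance, the probability is at most $Nn\exp(-M^{1/8}/k^C)\le1/M$.

*(F3).* Given the history, each unread entry is uniform on $\{\pm1\}^k$. By Hoeffding's inequality, it has correlation at least $0.4$ with a fixed vector of norm at most $9\sqrt k$ with probability at most $e^{-k/1100}$. The total probability is at most $(Q+m)nM^6e^{-k/1100}\le1/M$.

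*(F4).* Whatever $y^*$ is, distinct names at a given $(j,\mathbf v)$ refer to distinct entries. Each newly read value is therefore uniform and independent of $y^*$ and the history. For $u\notin\Sigma_0$, the simulator learns about $y^*(u)$ only through tests, each of which asks whether $y^*(u)$ equals a specified element of $A'$. By Lem. 12, there are at most $6Q$ such tests.

Call a test *early* if it is among the first $2^{g-1}$ tests for its $u$. Given the history, an early test succeeds with probability at most $2^{1-g}$. At most $6Q/2^{g-1}\le mn/32$ values of $u$ receive a test that is not early. So (F4) requires at least $mn/32$ early successes. Their number is dominated by a binomial variable of mean at most $12\cdot10^{-5}mn$. Hence (F4) has probability at most $e^{-mn/32}\le1/M$.

Altogether, for every fixed $\boldsymbol\omega$,
$$\mathbb P(\text{the instance is good and the simulator fails})\le M^{-1/2}.\tag{15}$$

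### D.4 Random patterns

In the real experiment, the instance is conditioned on being good and $\boldsymbol\omega\sim w^{\otimes N}$. We generate $X$ and $\Sigma_0$ as in App. D.2, but finish every rejection loop and use arbitrary lifts after (F1). Then $X\sim\pi^{\otimes N}$ exactly, and the experiment agrees with the simulation until the simulator fails.

The law of $\boldsymbol\omega$ depends on the instance, but by (7) only through a normalization and a factor $\prod_{r=0}^6\mu_r^{N_r}$. Here $N_r$ counts the pairs of a sample and a check with $r_c=r$. Let $\bar w(\boldsymbol\omega)$ be the conditional probability of $\boldsymbol\omega$ given its counts $(N_0,\dots,N_6)$. It does not depend on the instance, and
$$w^{\otimes N}(\boldsymbol\omega)\le\bar w(\boldsymbol\omega),\qquad\sum_{\boldsymbol\omega}\bar w(\boldsymbol\omega)\le(Nn+1)^7.$$
By Lem. 6, (15) and (1), the failure probability in the real experiment is at most $10(Nn+1)^7M^{-1/2}\le0.01$. This proves Prop. 9. ∎

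## E Proofs of Thm. 4 and Cor. 5

*Proof of Thm. 4.* Smoothness gives $V\le V(x)+\beta/2$ on half of the unit ball around any $x$. Integrability therefore forces $V\to\infty$ at infinity, so $V$ has a minimizer. Integrating the quadratic upper bound at the minimizer shows that $\max\pi$ is at most the peak density of $\mathcal N(0,\beta^{-1}I)$.

Let $\delta=\varepsilon/4$, let $\bar x$ be the mean of $\pi$, and let $q$ be the density of $\mathcal N(\bar x,\alpha^{-1}I)$. The event $\pi(X_1)<\delta q(X_1)$ has probability at most $\delta$. By (PI), $\mathbb E\|X_1-\bar x\|\le\sqrt{d/\alpha}$. Prop. 1(3) then gives $\sqrt\alpha\|X_1-\bar x\|\le\sqrt d+1+\log(1/\delta)$, except with probability $\delta$. Thus, with probability at least $1-\varepsilon/2$,
$$V(X_1)-\min V\le A_0:=\frac d2\log\kappa+\log\frac1\delta+\frac12\Big(\sqrt d+1+\log\frac1\delta\Big)^2.$$

Run the algorithm of Prop. 1(1) independently $m$ times from $\mathcal N(X_1,(2\beta)^{-1}I)$, with accuracy $\varepsilon/(2m)$ and $B=2A_0+\frac d2\log(2e\kappa)$. Enforce the query cap on every run. By Prop. 1(2), on the event above the conditional law of $Y$ given $X_1$ is within $\varepsilon/2$ of $\pi^{\otimes m}$. The error is therefore at most $\varepsilon$.

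Since $B\le C(d\log(e\kappa)+\log^2(1/\varepsilon))$, applying Prop. 1(1) with a smaller exponent gives the stated query count. ∎

*Proof of Cor. 5.* Fix an admissible $V$, and let $\mathcal K(x,\cdot)$ be the output law on input $x$. For any Borel set $E$, the set $\{x:\mathcal K(x,E)>\pi(E)+1/10\}$ is $\pi$-null. Otherwise, conditioning $\pi$ on this set would give an $\eta_0$ of finite divergence that violates the guarantee.

Applying this to a countable generating algebra gives $\operatorname{TV}(\mathcal K(x,\cdot),\pi)\le1/10$ for almost every $x$. The algorithm is thus a $(1,1)$-sampler with error at most $1/10$. Stop it when it would exceed $\kappa d/L^{C_*}$ queries. By Thm. 3, the stopped algorithm has error at least $9/10$ for some admissible $V$. For this $V$, it must be stopped with probability at least $4/5$. ∎

## F Parameter selection and query accounting

The exponents hidden in $\lesssim$ do not depend on $C_0$ or $C_1$, since the estimates use only $D\le k$, (1), and that $b$ is large. We may therefore choose the constants in the following order.

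1. Fix $C_2$ as in the proof of Prop. 8.
2. Fix $C_1>0$ so that Props. 7 and 8 give $\|\nabla^2V\|\le k^{C_1/2}$ and $C_P(\pi)\le k^{C_1/2}2^g$.
3. Fix $C_0\ge150$ large enough for every estimate that requires $b$ to be large. Each of $Nn+1$, $mn$, $Q$ and $2^g$ is at most $e^L\le M^{1/100}$.
4. Since $L\ge2$, we have $k\le L^C$. For large $C_*$, the hypothesis $\min\{d,\kappa\}\ge L^{C_*}$ gives $g\ge1$ and $n\ge\max\{k,d/(2k)\}$. This establishes (1).

Append $d-3nk/2$ independent standard Gaussian coordinates. They preserve both bounds in step 2, and a sampler can simulate them without queries. The product of the two bounds is at most $\kappa$. A common rescaling and translation therefore makes every potential admissible for the given $\alpha$ and $\beta$, with its global minimizer at the origin.

Finally, $2^g\ge\kappa/(2k^{C_1})$, so after increasing $C_*$ if necessary,
$$Q\ge\frac{m\kappa d}{10^6\,k^{C_1+1}}\ge\frac{m\kappa d}{L^{C_*}}.$$
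This completes the proof of Thm. 3. ∎
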